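# Exact Limits of Data-Driven Model Order Reduction with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Samari, Sandberg, Johansson, and Lavaei construct reduced-order models (ROMs) from noisy input–state data. They use simulation functions (SFs) to bound the full-state error between a ROM and every system consistent with the data. We ask how small any ROM and any interface can make this error.

For linear systems whose consistent models share a stabilizing gain, we answer in closed form. If the ROM must be able to hold $k$ given coordinates anywhere in the unit ball, the infimum of the error is determined by two eigenvalues computed from one data matrix. It is approached, from the zero initial state, by a slow linear ROM of order $k$ and an interface with one integrator per input. SFs common to all consistent systems, quadratic or not, can miss this value by an arbitrarily large factor.

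For nonlinear systems, the same matrix yields a lower bound, which is exact in the limit of slow ROMs under local stabilization and curvature conditions. On the 20-state inverter chain, where the reported guarantee is 2.5084, no linear ROM with convex constraints that covers the prescribed operating range achieves 0.57.

**Index Terms**—Model order reduction, noisy data, simulation functions, interface functions, lower bounds

## I. Introduction

### A. Motivation

In hierarchical control, a controller is synthesized for a ROM and transferred to the original system through an interface. The specification must be tightened by the guaranteed distance between the two outputs, so this distance decides which specifications can be enforced.

Samari *et al.* [1] obtain such a guarantee from one noisy experiment. Part of their bound can be reduced by slowing the ROM. The remainder is caused by noise and nonlinearities and persists at every speed. They suggest raising the order of the ROM [1, Remark 8] or making it nonlinear [1, Section IV-E]. An upper bound cannot show whether these remedies work, or whether the remainder is due to the data, the ROM, the interface, or the SF. This paper separates these causes.

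### B. Related Studies

SF-based hierarchical control originates with Girard and Pappas [2]. It has been extended to networks [3] and to general nonlinear systems [4]. Data-driven constructions cover noise-free linear systems [5], nonlinear systems with noisy data [1], and disturbed discrete-time systems [6]. These works give upper bounds, as does balanced truncation from noisy data [7]. We know of no counterpart in this setting to the Hankel singular values, which limit the accuracy of every classical ROM [8].

Sets of data-consistent systems are studied in [9], and Lemma 1 below is a vector case of the projection property proved there. Their Chebyshev radii are computed in [10]. Those radii measure identification error, whereas we optimize a trajectory error over ROMs and interfaces.

Several of our tools are known:

- Linear storage functions compare trajectories with equilibria in economic predictive control [11].
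- Low-gain integral action is developed in [12], [13], and is used for optimal steady-state control in [14].
- Patching feedback directions by a partition of unity follows Artstein [15], and the analysis of slowly varying systems follows [16, Section 9.6].
- Common Lyapunov functions are known to guard against time-varying uncertainty as well as constant uncertainty [17]. This is the source of the gap in Section III-C, whose second example adapts the weakly coupled chains of [18].

### C. Original Contributions

(i) We give a lower bound, defined by the data, that holds for every ROM and interface (Theorem 1).

(ii) For linear systems with a common stabilizing gain, we compute the infimum of the error over all ROMs serving a given task and all interfaces, and construct designs that approach it (Theorem 2). The gain exists whenever the semidefinite program (SDP) of [1] is feasible.

(iii) For linear systems, we prove a separate lower bound for common SFs (Theorem 3). On some data sets with a feasible SDP, the optimum is near zero while every common SF certifies little more than the trivial error (Corollary 2).

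(iv) For nonlinear systems, slow ROMs approach the bound in (i) under local stabilization and curvature conditions (Theorem 4). We also bound the possible improvement on the main benchmark of [1] (Proposition 1).

### D. Notation

The Euclidean and induced norms are $|\cdot|$ and $\|\cdot\|$. Vertical stacking is written $[a;b]$, the column space is $\operatorname{col}(\cdot)$, and $\mathrm e_i$ is the $i$th unit vector. The distance to the empty set is $+\infty$.

## II. Problem Formulation

### A. Nonlinear Control Systems

As in [1], we consider

$$\dot x=A\mathcal D(x)+Bu,\qquad y=x, \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The dictionary $\mathcal D:\mathbb R^n\to\mathbb R^d$ is known and continuously differentiable. It is called *linear* if $\mathcal D(x)=x$. The matrix $S=[B\ \ A]$ is unknown.

The matrices $\mathbb U,\mathbb X,\mathbb D,\mathbb X^+$ contain $T$ samples of the input, the state, the dictionary, and the noisy state derivative. With $\mathbb H=[\mathbb U;\mathbb D]$ and a known noise bound $\mathcal E$, the *consistent systems* form the set

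$$\mathcal P=\{S:\ (S\mathbb H-\mathbb X^+)(S\mathbb H-\mathbb X^+)^\top\preceq\mathcal E\mathcal E^\top\}.$$

**Assumption 1 (On the Data).** The set $\mathcal P$ is nonempty, $\mathbb H$ has full row rank, and $\mathbb X^+\mathbb X^{+\top}\succ\mathcal E\mathcal E^\top$.

This assumption is in force throughout, and it makes $\mathcal P$ compact. Its first two parts are assumed in [1]. The third follows from the upper-left block of the matrix inequality in [1, Theorem 2].

### B. Reduced-Order Models

**Definition 1 (ROM and Rest Set).** A ROM is a system $\dot{\hat x}=\hat f(\hat x,\hat u)$, $\hat y=\hat g(\hat x)\in\mathbb R^n$, of any order, with an initial state and constraint sets $\hat X,\hat U$. A vector $c$ is a *rest point* if, along some admissible trajectory, $(\hat x,\hat u)$ is eventually constant with $\hat y=c$. The rest points form the *rest set*.

**Definition 2 (Closeness).** An interface is a causal rule, possibly dynamic, that generates $u$ from $(x,\hat x,\hat u)$. Its *closeness* is the supremum of $|x(t)-\hat y(t)|$ over $t\ge0$, $S\in\mathcal P$, and admissible ROM trajectories, with $x(0)=\hat y(0)$.

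A ROM that never moves is of no use for synthesis. We therefore prescribe the coordinates that the specification involves, as [1, Remark 8] does informally.

**Definition 3 (Task).** A task is a matrix $C\in\mathbb R^{k\times n}$ with $CC^\top=I_k$. A ROM with rest set $Y$ *serves* $C$ if $CY$ contains the closed unit ball of $\mathbb R^k$.

For a linear dictionary, closeness $1$ is trivial: take $\hat y=C^\top\hat x$ with $|\hat x|\le1$, and leave the system at the origin.

### C. Simulation Functions

**Definition 4 (Common SF).** A $C^1$ function $\mathcal S(x,\hat x)$ is a *common SF* if there are $\alpha,\kappa>0$ and $\rho,\eta\ge0$ such that $\alpha|x-\hat y|^2\le\mathcal S$ and the following holds. For every $S\in\mathcal P$ and every $(x,\hat x,\hat u)\in\mathbb R^n\times\hat X\times\hat U$, some $u$ satisfies

$$\partial_x\mathcal S\,(A\mathcal D(x)+Bu)+\partial_{\hat x}\mathcal S\,\hat f(\hat x,\hat u)\le-\kappa\mathcal S+\rho|\hat u|^2+\eta. \tag{2}$$

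Its *certified error* is

$$\varepsilon_{\mathcal S}=\sqrt{\frac{\rho\sup_{\hat U}|\hat u|^2+\eta}{\alpha\kappa}}.$$

This is the bound of [1, Theorem 1] without its initial-condition term. For a linear dictionary, a solution of the SDP of [1, Theorem 2] yields a quadratic common SF. It also yields an interface $u=Kx+\upsilon(\hat x,\hat u)$ for which $A+BK$ is Hurwitz for every $S\in\mathcal P$.

> **Problem 1.** Determine the least closeness that the data permit, find ROMs and interfaces that approach it, and decide whether common SFs can certify it.

## III. Data-Driven Limits

### A. Data Matrix and a General Lower Bound

Define the symmetric matrices

$$J=I_T-\mathbb X^{+\top}\big(\mathbb X^+\mathbb X^{+\top}-\mathcal E\mathcal E^\top\big)^{-1}\mathbb X^+,\qquad \Phi=\mathbb DJ\mathbb D^\top. \tag{3}$$

The following lemma explains their meaning.

**Lemma 1 (Rows of Consistent Systems).**

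(i) Let $h$ be a vector for which $\mathcal P_h=\{S\in\mathcal P:Sh=0\}$ is nonempty. Given $\ell\in\mathbb R^n$ and $z\in\mathbb R^{m+d}$, some $S\in\mathcal P_h$ satisfies $S^\top\ell=z$ if and only if

$$h^\top z=0,\qquad |\mathbb H^\top z-\mathbb X^{+\top}\ell|^2-|\mathcal E^\top\ell|^2\le0. \tag{4}$$

(ii) A vector $z$ equals $S^\top\ell$ for some $S\in\mathcal P$ and some $\ell$ if and only if $z^\top\mathbb HJ\mathbb H^\top z\le0$.

*Proof.* Necessity in (i) is immediate. For sufficiency, first let $h=0$. Put

$$S_0=\mathbb X^+\mathbb H^\top(\mathbb H\mathbb H^\top)^{-1},\qquad L=\mathcal E\mathcal E^\top-(S_0\mathbb H-\mathbb X^+)(S_0\mathbb H-\mathbb X^+)^\top.$$

By orthogonality, $S\in\mathcal P$ means $(S-S_0)\mathbb H\mathbb H^\top(S-S_0)^\top\preceq L$, so $L\succeq0$. With $z'=z-S_0^\top\ell$, condition (4) reads $|\mathbb H^\top z'|^2\le\ell^\top L\ell$.

If $\ell^\top L\ell=0$, then $z'=0$ and $S=S_0$ works. Otherwise $S=S_0+L\ell z'^\top/(\ell^\top L\ell)$ works, because $L\ell\ell^\top L\preceq(\ell^\top L\ell)L$.

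For general $h$, let the columns of $W$ be a basis of $h^\perp$. Write $S=S'W^\top$ and apply the first case to the data $(W^\top\mathbb H,\mathbb X^+)$.

Finally, the minimum over $\ell$ of the quadratic expression in (4) is $z^\top\mathbb HJ\mathbb H^\top z$. This proves (ii). ∎

Taking $z=[0;w]$ shows that $w^\top\Phi w\le0$ exactly when, in some consistent system, $w^\top\mathcal D(x)$ is the derivative of a linear function of $x$ under every input. This motivates the *clearance*

$$r(c)=\sup_{w^\top\Phi w\le0}\operatorname{dist}\big(c,\{x:w^\top\mathcal D(x)=0\}\big). \tag{5}$$

**Theorem 1 (General Lower Bound).** If $0\le r'<r(c)$, some consistent system has no trajectory with $|x(t)-c|\le r'$ for all large $t$. Hence a ROM with rest set $Y$ has closeness at least $\sup_Yr$ under every interface.

*Proof.* Choose $w$ with $w^\top\Phi w\le0$ such that $w^\top\mathcal D$ has no zero in the closed ball of radius $r'$ about $c$. On this ball, $w^\top\mathcal D$ has constant sign and is bounded away from zero. Lemma 1 gives $S\in\mathcal P$ and $\ell$ with $\frac{d}{dt}\ell^\top x=w^\top\mathcal D(x)$ under every input. A trajectory that stayed in the ball would make $\ell^\top x$ unbounded, which is impossible. ∎

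The bound holds from every initial state, even for an interface that knows $S$ and the future of $\hat u$.

### B. Least Closeness Error for Linear Systems

For a linear dictionary and a task $C$, define

$$\nu=\max\{0,-\lambda_{\min}(\Phi)\},\qquad \phi_C=\lambda_{\min}(C\Phi C^\top),$$

$$\varepsilon^*=\begin{cases}\sqrt{\dfrac{\nu}{\nu+\phi_C}},&\phi_C>0,\\[2mm] 1,&\phi_C\le0.\end{cases} \tag{6}$$

**Theorem 2 (Exact Closeness).** Let the dictionary be linear, and let $K$ make $A+BK$ Hurwitz for every $S\in\mathcal P$.

(i) Every ROM serving $C$ has closeness at least $\varepsilon^*$ under every interface.

(ii) For every $\varepsilon>\varepsilon^*$, there are $\gamma>0$ and $R$ with $CR=I_k$ such that the ROM

$$\dot{\hat x}=\gamma\hat u,\quad \hat y=R\hat x,\quad |\hat x|\le1,\quad|\hat u|\le1,\quad \hat x(0)=0\in\mathbb R^k$$

has closeness at most $\varepsilon$ under a linear time-invariant interface with at most $m$ states.

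*Proof.* **Step 1: Lower bound.** For a linear dictionary, $r(c)\ge|w^\top c|$ whenever $|w|=1$ and $w^\top\Phi w\le0$. Let $y$ be a unit eigenvector of $C\Phi C^\top$ for $\phi_C$. We show that

$$Cc=y\quad\Longrightarrow\quad r(c)\ge\varepsilon^*, \tag{7}$$

which gives (i) by Theorem 1.

If $\phi_C\le0$, take $w=C^\top y$. If $\phi_C>0$ and $\nu=0$, there is nothing to prove.

Otherwise, $\Psi:=\Phi+\nu I\succeq0$ has a unit null vector $w_0$, whose sign we choose so that $w_0^\top c\ge0$. Since $\varepsilon^*<1$, some $t>0$ makes $w=\varepsilon^*C^\top y+tw_0$ a unit vector. Then

$$w^\top\Phi w=w^\top\Psi w-\nu=(\varepsilon^*)^2(\phi_C+\nu)-\nu=0,\qquad w^\top c\ge\varepsilon^*.$$

**Step 2: Steady-state gains.** Write $u=Kx+v$ and set

$$\mathbb V=\mathbb U-K\mathbb X,\qquad N=\mathbb VJ\mathbb X^\top.$$

For $S\in\mathcal P$, let $F=A+BK$ and $G=-F^{-1}B$.

First, $\mathbb VJ\mathbb V^\top\succ0$. Indeed, if $g^\top\mathbb VJ\mathbb V^\top g\le0$, Lemma 1 gives $S\in\mathcal P$ and $\ell$ with $S^\top\ell=[g;-K^\top g]$. Then $F^\top\ell=0$, so $\ell=0$ and $g=0$.

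Next, $\mathbb X-G\mathbb V=F^{-1}S\mathbb H$, so Lemma 1 gives

$$(\mathbb X-G\mathbb V)J(\mathbb X-G\mathbb V)^\top\preceq0. \tag{8}$$

Expanding and dropping $G\mathbb VJ\mathbb V^\top G^\top\succeq0$ yields

$$GN+N^\top G^\top\succeq\Phi\qquad\text{for all }S\in\mathcal P. \tag{9}$$

In particular, $\Phi$ is nonpositive on $\ker G^\top$ and has at most $m$ positive eigenvalues.

**Step 3: Design and equilibrium error.** If $\phi_C\le0$, the trivial design after Definition 3 proves (ii). Let $\phi_C>0$, and assume until Step 5 that $\Phi$ has exactly $m$ positive eigenvalues. Write

$$\Phi=V_1\Phi_1V_1^\top-V_2\Phi_2V_2^\top,$$

where $[V_1\ V_2]$ is orthogonal, $\Phi_1\succ0$ has size $m$, and $0\preceq\Phi_2\preceq\nu I$. With $\Psi=\Phi+\nu I$ and a small $\mu>0$, take

$$\begin{aligned}p&=C^\top(C\Psi C^\top)^{-1}\hat x,&\hat y&=\Psi p,\\ u&=Kx+NV_1\zeta,&\dot\zeta&=\mu V_1^\top(\Phi p-x),\quad\zeta(0)=0.\end{aligned} \tag{10}$$

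Then $C\hat y=\hat x$, as required.

By (9), the matrix $\Gamma=V_1^\top GNV_1$ satisfies $\Gamma+\Gamma^\top\succeq\Phi_1$. Hence $\Gamma$ and $V_1^\top G$ are invertible. Put $\Lambda=V_2^\top G(V_1^\top G)^{-1}$ and $p_i=V_i^\top p$. For frozen $\hat x$, the closed loop has a unique equilibrium, and its state $\bar x\in\operatorname{col}(G)$ satisfies

$$V_1^\top\bar x=\Phi_1p_1,\qquad V_2^\top\bar x=\Lambda\Phi_1p_1.$$

Since $(V_2^\top-\Lambda V_1^\top)G=0$, inequality (9) gives $\Lambda\Phi_1\Lambda^\top\preceq\Phi_2$. For a unit vector $b=V_1b_1+V_2b_2$,

$$b^\top(\bar x-\hat y)=-\nu b_1^\top p_1+b_2^\top\Lambda\Phi_1p_1-b_2^\top(\nu I-\Phi_2)p_2.$$

By the Cauchy–Schwarz inequality, the square of this expression is at most

$$\Big(\nu|b_1|^2+b_2^\top(\Lambda\Phi_1\Lambda^\top+\nu I-\Phi_2)b_2\Big)\Big(\nu|p_1|^2+p_1^\top\Phi_1p_1+p_2^\top(\nu I-\Phi_2)p_2\Big).$$

The first factor is at most $\nu$, and the second equals $p^\top\Psi p$. Therefore

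$$|\bar x-\hat y|^2\le\nu\,\hat x^\top(C\Psi C^\top)^{-1}\hat x\le(\varepsilon^*)^2. \tag{11}$$

**Step 4: Transients.** Set $\hat x=0$ and $e=x-GNV_1\zeta$. The closed loop becomes

$$\dot\zeta=-\mu(\Gamma\zeta+V_1^\top e),\qquad \dot e=Fe-GNV_1\dot\zeta.$$

Let $P_S$ solve $F^\top P_S+P_SF=-I$. The derivative of $e^\top P_Se+|\zeta|^2$ is at most

$$-|e|^2-\mu\lambda_{\min}(\Phi_1)|\zeta|^2+\mu M|e|(|e|+|\zeta|),$$

where $M$ is independent of $S$ by compactness. Thus one small $\mu$ makes the loop exponentially stable, uniformly over $\mathcal P$.

Now let $\hat x$ move. The frozen equilibrium is linear in $\hat x$, with uniformly bounded gain. The deviation from it starts at zero and is driven by an input of size $O(\gamma)$. By (11), the closeness is at most $\varepsilon^*+O(\gamma)$.

**Step 5: Fewer than $m$ positive eigenvalues.** For $\tau>0$, regard $[\tau v;x]$ as the output to be matched. That is, replace $\mathbb X,G,C$ by

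$$\tilde{\mathbb X}=[\tau\mathbb V;\mathbb X],\qquad\tilde G=[\tau I;G],\qquad\tilde C=[0\ \ C].$$

Inequalities (8) and (9) persist with $\tilde\Phi=\tilde{\mathbb X}J\tilde{\mathbb X}^\top$ and $\tilde N=\mathbb VJ\tilde{\mathbb X}^\top$. The leading block of $\tilde\Phi$ is positive definite, so $\tilde\Phi$ has exactly $m$ positive eigenvalues.

Apply Step 3 with the integrator driven by $[\tau v;x]$, and keep the last $n$ entries of the resulting ROM output. Step 4 applies with $e=x-Gv$ and with $V_1^\top[0;e]$ in place of $V_1^\top e$.

The number $\phi_C$ is unchanged. As $\tau\to0$, we have $\tilde\Phi\to\operatorname{diag}(0,\Phi)$ and hence $\tilde\nu\to\nu$. Choosing $\tau$, $\mu$, and $\gamma$ small, in this order, proves (ii). ∎

**Corollary 1 (Best Task of Each Dimension).** Under the hypotheses of Theorem 2, let $\phi_1\ge\dots\ge\phi_n$ be the eigenvalues of $\Phi$. The infimum of the closeness over all tasks of dimension $k$ is $\sqrt{\nu/(\nu+\phi_k)}$ if $\phi_k>0$, and $1$ otherwise. It equals $1$ for every $k>m$.

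*Proof.* The Courant–Fischer theorem gives $\max_C\phi_C=\phi_k$. Step 2 gives $\phi_k\le0$ for $k>m$. ∎

**Remark 1 (On Choosing the Order).** The lower bound covers nonlinear ROMs of every order, while (10) is linear of order $k$. Under the hypotheses of Theorem 2, neither remedy recalled in Section I-A lowers the infimum.

### C. Limits of Common Simulation Functions

The Lyapunov function in Step 4, and the equilibrium at which it is centered, depend on $S$. A certificate without this dependence faces a further obstruction from weakly controllable unstable modes.

**Theorem 3 (Lower Bound for Common SFs).** Let the dictionary be linear. Suppose that $S_\pm=[B_\pm\ A_\pm]\in\mathcal P$ and $\ell\ne0$ satisfy $B_\pm^\top\ell=0$. For every common SF, every rest point $c$, and every $s\ge0$,

$$|\ell^\top(A_+-A_-)c|\le\varepsilon_{\mathcal S}\Big(|(A_+-sI)^\top\ell|+|(A_--sI)^\top\ell|\Big). \tag{12}$$

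*Proof.* Fix a pair $(\hat x,\hat u)$ that holds the ROM at $c$, and a number $\varepsilon>\varepsilon_{\mathcal S}$. Put $W(x)=\mathcal S(x,\hat x)$ and $\Omega=\{W\le\alpha\varepsilon^2\}$. This set is compact and lies within distance $\varepsilon$ of $c$. It is nonempty, because (2) at a minimizer of $W$ gives $\min W\le\alpha\varepsilon_{\mathcal S}^2$.

Let $p$ maximize and $q$ minimize $\ell^\top x$ on $\Omega$. Then $W(p)=\alpha\varepsilon^2$, so (2) gives $\nabla W(p)^\top(A_+p+B_+u)<0$ for some $u$. In particular, $\nabla W(p)\ne0$, and the Lagrange condition makes it a positive multiple of $\ell$. Hence $\ell^\top A_+p<0$. In the same way, $\ell^\top A_-q>0$.

Since $\ell^\top p\ge\ell^\top q$, it follows that

$$\ell^\top(A_+-sI)p<\ell^\top(A_--sI)q.$$

Now use $|p-c|\le\varepsilon$ and $|q-c|\le\varepsilon$, and let $\varepsilon\downarrow\varepsilon_{\mathcal S}$. Exchanging $S_+$ and $S_-$ gives the absolute value. ∎

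**Corollary 2 (Unbounded Gap).** In each case below, there are single-input linear data for which the SDP of [1, Theorem 2] is feasible, and a one-dimensional task, such that the stated bounds hold for every ROM serving the task.

(i) For $n=2$ and any $\beta\in(0,1)$, one has $\varepsilon^*<\beta$, whereas every common SF satisfies

$$\varepsilon_{\mathcal S}\ge\frac{1-\beta}{1+\beta}.$$

The same lower bound holds for the actual closeness of every interface $u=Kx+\upsilon(\hat x,\hat u)$ whose gain $K$ stabilizes all consistent systems.

(ii) For any $n\ge2$, a fixed system with entries in $\{0,\frac12,1\}$, and all sufficiently small noise levels $\delta>0$, one has $\varepsilon^*\le3\delta$, whereas every common SF satisfies $\varepsilon_{\mathcal S}\ge2^{n-2}\delta$.

*Proof.* **Feasibility.** Both examples have square $\mathbb H$ and $\mathbb X^+=S_0\mathbb H$, so

$$\mathcal P=\{S_0+\mathcal E\Delta\mathbb H^{-1}:\|\Delta\|\le1\}.$$

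Petersen's lemma [19] states that, for symmetric $Z$, one has $Z+E\Delta W+(E\Delta W)^\top\prec0$ for all $\|\Delta\|\le1$ if and only if $Z+\vartheta EE^\top+\vartheta^{-1}W^\top W\prec0$ for some $\vartheta>0$.

Suppose that $x^\top\Pi^{-1}x$ is a strict Lyapunov function for every $A+BK$. With $\Theta=[K\Pi;\Pi]$, the lemma gives

$$S_0\Theta+\Theta^\top S_0^\top+\vartheta\mathcal E\mathcal E^\top+\vartheta^{-1}\Theta^\top(\mathbb H\mathbb H^\top)^{-1}\Theta\prec0.$$

By a Schur complement, the matrix inequality of [1] then holds, in its notation, with $\mu_6=\vartheta$ and small $\kappa,\mu_1,\dots,\mu_5$. Its other constraints hold with $\hat A=0$, $Q_3=0$, and $Q_2=\mathbb H^{-1}[0;c_0]$, provided that $A_0c_0=0$ and the entries of $Q_2$ have a positive sum.

**(i)** Put $\theta_0=(\beta+\beta^2)/2$ and $\omega=(\beta-\beta^2)/2$. For small $\tau>0$, take

$$S_0=\begin{bmatrix}1&0&0\\0&\theta_0&1\end{bmatrix},\quad \mathbb H^{-1}=\operatorname{diag}(\tau,\omega,\tau),\quad\mathcal E=I,\quad C=[1\ \ 0].$$

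In the limit $\tau=0$, the consistent systems have the form

$$\dot x_1=ax_1+u,\qquad\dot x_2=\theta x_1+x_2,\qquad |a|\le\omega,\quad\beta^2\le\theta\le\beta.$$

With $\xi=x_1+2\beta^{-2}x_2$, one has $\dot x_2=(1-2\theta\beta^{-2})x_2+\theta\xi$, and the first coefficient is at most $-1$. Thus $x_2^2+\xi^2$ is a common strict Lyapunov function under $u=-g\xi$ for large $g$. By continuity, it remains one for small $\tau$. The choice $c_0=[1;-\theta_0]$ completes the feasibility check.

As $\tau\to0$, minimizing (4) over $\ell$ gives

$$w^\top\Phi w\to(w_1-\theta_0w_2)^2/\omega^2-w_2^2.$$

The limit has $\phi_C=\omega^{-2}$ and $\nu\le1$. Since $\omega<\beta$, we obtain $\varepsilon^*<\beta$ for small $\tau$.

The systems $S_\pm$ with $a=0$, $\theta_+=\beta$, and $\theta_-=\beta^2$ are consistent for every $\tau$. Applying (12) with $\ell=\mathrm e_2$, $s=1$, and a rest point with $c_1=1$ gives the bound on $\varepsilon_{\mathcal S}$.

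Now let $K=[k_1\ k_2]$ stabilize $S_\pm$. Then $k_1<-1$, and the closed-loop determinants $d_\pm=k_1-\theta_\pm k_2$ are positive. Moreover,

$$d_-=\beta d_++(1-\beta)k_1<\beta d_+.$$

While the ROM rests at $c$, the term $\upsilon$ is constant and $x_1\to-\upsilon/d_\pm$. Closeness $\varepsilon$ therefore requires $1-\varepsilon\le\beta(1+\varepsilon)$.

**(ii)** Take $\mathbb H=I$, $\mathcal E=\delta I$, and $C=\mathrm e_{n-1}^\top$. Let $S_0$ be the system

$$\dot x_1=u,\qquad\dot x_i=\tfrac12x_{i-1}\ \ (1<i<n),\qquad\dot x_n=\tfrac12x_{n-1}+x_n.$$

It is controllable, so the SDP is feasible for small $\delta$, with $c_0=\mathrm e_{n-1}-\frac12\mathrm e_n$.

Let $\delta\le0.1$, $|w|=1$, and $w^\top\Phi w\le0$. By Lemma 1, some $\ell$ satisfies $\ell_1^2+|w-A_0^\top\ell|^2\le\delta^2|\ell|^2$. Hence

$$1\ge|A_0^\top\ell|-\delta|\ell|\ge\big(\tfrac12\sqrt{1-\delta^2}-\delta\big)|\ell|\ge0.39|\ell|.$$

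Since $A_0c_0=0$, we get $|w^\top c_0|\le\delta|\ell||c_0|\le3\delta$. Thus $r(\pm c_0)\le3\delta$, and (7) gives $\varepsilon^*\le3\delta$.

Finally, take $A_\pm=A_0\pm\delta\mathrm e_n\mathrm e_{n-1}^\top$, $B_\pm=\mathrm e_1$, and $\ell=\sum_{i=2}^n2^{i-n}\mathrm e_i$. Then

$$(A_\pm-I)^\top\ell=2^{1-n}\mathrm e_1\pm\delta\mathrm e_{n-1}.$$

For $\delta\le2^{1-n}$, inequality (12) gives $\varepsilon_{\mathcal S}\ge\delta/(2^{1-n}+\delta)\ge2^{n-2}\delta$. ∎

**Remark 2 (On Corollary 2).** Better multipliers or nonquadratic SFs cannot bring the framework of [1] within a constant factor of (6). In example (i), both the interface and the type of certificate have to change.

### D. Extension to Nonlinear Dictionaries

For a nonlinear dictionary, the equilibria form curved sets, and finding the one nearest to $\hat y$ is a nonconvex problem. Theorem 1 nevertheless remains exact below a curvature radius, without any contraction property or common Lyapunov function.

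Let $Y\subset\mathbb R^n$ be compact with $0\in Y$. For $\varrho>0$, write $Y_\varrho=\{x:\operatorname{dist}(x,Y)\le\varrho\}$.

**Assumption 2 (Local Stabilization and Curvature).** The dictionary is $C^2$ with $\mathcal D(0)=0$, and every consistent $B$ has rank $m$. There is a $C^2$ feedback $\mathcal K$ with $\mathcal K(0)=0$ such that, whenever $S\in\mathcal P$, $x\in Y_\varrho$, and $A\mathcal D(x)\in\operatorname{col}(B)$:

(a) the matrix $F_S(x)=A\,\partial_x\mathcal D(x)+B\,\partial_x\mathcal K(x)$ is Hurwitz;

(b) for every $\ell\in\ker B^\top$, the function $\psi=\ell^\top A\mathcal D$ satisfies $\varrho\max_{Y_\varrho}\|\nabla^2\psi\|\le|\nabla\psi(x)|$.

**Theorem 4 (Exactness for Nonlinear Systems).** Let Assumption 2 hold and let $\sup_Yr<\varrho$. For every $\varepsilon>\sup_Yr$, there are a smooth map $\chi$ and constants $\mu,\gamma>0$ such that the interface

$$u=\mathcal K(x)+v,\qquad\dot v=\mu\chi(x,v,\hat y),\qquad v(0)=0$$

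ensures $|x(t)-\hat y(t)|\le\varepsilon$ for all $t\ge0$. This holds for every $S\in\mathcal P$ and every $\gamma$-Lipschitz output $\hat y$ with values in $Y$ and $\hat y(0)=x(0)=0$.

*Proof.* Fix $r_0$ with $\sup_Yr<r_0<\min\{\varepsilon,\varrho\}$. Put $h(x,v)=[\mathcal K(x)+v;\mathcal D(x)]$, so that $\dot x=Sh(x,v)$ and $F_S=S\,\partial_xh$. The set

$$\mathcal Z=\{(S,x,v):S\in\mathcal P,\ x\in Y_\varrho,\ Sh(x,v)=0\}$$

is compact, because every $B$ has rank $m$.

Call $q=(x,v,c)$ a *boundary configuration* for $S$ if $(S,x,v)\in\mathcal Z$, $c\in Y$, and $|x-c|=r_0$. Such pairs $(S,q)$ form a compact set. On it, define the continuous functions

$$\ell_S=F_S(x)^{-\top}(c-x),\qquad g_S=B^\top\ell_S.$$

The vector $g_S$ is the gradient of $\frac12|x-c|^2$ with respect to $v$ along the equilibria of $S$.

**Step 1: The gradients are nonzero.** Suppose that $g_S=0$. Then $\psi=\ell_S^\top A\mathcal D$ satisfies $\psi(x)=0$ and $\nabla\psi(x)=c-x$. By (b), $\|\nabla^2\psi\|\le1$ on the ball of radius $r_0$ about $c$. For $x'$ in its interior,

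$$\psi(x')\ge(c-x)^\top(x'-x)-\tfrac12|x'-x|^2=\tfrac12\big(r_0^2-|x'-c|^2\big)>0.$$

By Lemma 1, $w=A^\top\ell_S$ is admissible in (5). Hence $r(c)\ge r_0$, a contradiction.

**Step 2: At a fixed configuration, the gradients form a convex set.** Fix $q$ and let $S$ range over $\mathcal P_h$, where $h=h(x,v)$. By Lemma 1(i), the pairs $(\ell_S,S^\top\ell_S)$ are exactly the solutions $(\ell,z)$ of (4) that also satisfy

$$(\partial_xh)^\top z=c-x.$$

They therefore form a sublevel set of one quadratic polynomial on an affine space. This set is compact, being a continuous image of $\mathcal P_h$. A negative direction of the quadratic part would make it unbounded. So the polynomial is convex on that affine space, and the set is convex. Its projection onto the first $m$ entries of $z$ is the set of gradients.

**Step 3: A common descent field.** By Steps 1 and 2 and strict separation, each $q$ admits a vector $a_q$ with $g_S^\top a_q<-1$ for all $S\in\mathcal P_h$. By compactness and continuity, the same vector works at all nearby boundary configurations. A finite partition of unity gives a smooth, compactly supported $\chi$ with

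$$g_S(q)^\top\chi(q)\le-1\qquad\text{for every pair }(S,q). \tag{13}$$

**Step 4: Transients.** Fix $S$. Define the equilibrium that follows $v$ by

$$\dot{\bar x}=-F_S(\bar x)^{-1}B\dot v,\qquad\bar x(0)=0,$$

and put $e=x-\bar x$. Then $Sh(\bar x,v)\equiv0$.

Consider the maximal interval on which $|\bar x-\hat y|<r_0$ and $|e|<1$. There, $(S,\bar x,v)\in\mathcal Z$ and $|\dot{\bar x}|=O(\mu)$. The constants $M_i$ below are independent of $S,\hat y,\mu,\gamma$.

Let $P_S(\bar x)$ solve $F_S^\top P_S+P_SF_S=-I$. This matrix, its inverse, and its derivative in $\bar x$ are bounded on $\mathcal Z$. Since $\dot e=F_S(\bar x)e+O(|e|^2+\mu)$,

$$\tfrac{d}{dt}\,e^\top P_Se\le-|e|^2+M_1(|e|^3+\mu|e|).$$

As $e(0)=0$, this gives $|e|\le M_2\mu<1$ for small $\mu$.

Suppose that $|\bar x-\hat y|$ reaches $r_0$ for a first time. By (13) and the Lipschitz continuity of $\chi$, the upper left derivative of $\frac12|\bar x-\hat y|^2$ at that time is at most

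$$-\mu+M_3\mu^2+r_0\gamma.$$

For small $\mu$ and $\gamma=\mu/(2r_0)$, this is negative, which is impossible at a first hitting time. All variables remain in a compact set, so the interval is $[0,\infty)$. Thus $|x-\hat y|\le r_0+M_2\mu\le\varepsilon$ for small $\mu$. ∎

In particular, suppose that a ROM has rest set $Y$ and uniformly Lipschitz outputs that start at $0$ and stay in $Y$. Under the hypotheses of Theorem 4, its optimal closeness tends to $\sup_Yr$ as it is slowed down.

## IV. Discussion

### A. On the Curvature Condition

Condition (b) cannot be dropped. Consider exact data from

$$\dot x_1=u,\qquad\dot x_2=x_1-b(x_2),$$

where $b$ is smooth, $b(\frac12)=1$, and $b$ vanishes outside $[\frac12-\delta,\frac12+\delta]$. A linear high-gain feedback satisfies (a). On $Y=\{0\}\times[0,1]$, the clearance is at most $\delta$.

If the closeness were below $\frac12$, then $|x_1|<\frac12$ at all times, so $x_2$ could not cross $\frac12$. This is incompatible with a ROM that moves within $Y$ from $0$ to $\mathrm e_2$. The closeness is therefore at least $\frac12$, however small $\delta$ is.

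### B. On Longer Experiments

Under the hypotheses of Theorem 2, let $m<n$ and $\mathcal E\mathcal E^\top=\delta^2TI$, as in the case studies of [1]. Suppose that the realized noise is zero and that the state samples have norm at most $b$. For the true system, put

$$\sigma=\min\{|A^\top\ell|:|\ell|=1,\ B^\top\ell=0\}.$$

At a minimizer, (4) shows that $w=A^\top\ell$ satisfies $w^\top\Phi w\le-\delta^2T$. Hence $\nu\ge\delta^2T/\sigma^2$. Also, $J\preceq I$ gives $\phi_C\le Tb^2/k$. Therefore

$$\varepsilon^*\ge\sqrt{\frac{k\delta^2}{k\delta^2+\sigma^2b^2}},$$

regardless of the length or design of the experiment.

### C. Underlying Limitations

The lower bounds hold at every ROM speed. The matching designs need slow ROMs, unconstrained inputs, and the zero initial state. Slowing down preserves untimed safety, reachability, and recurrence properties, but not deadlines. We do not determine the optimum at a prescribed speed.

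The design (10) is explicit, whereas Theorem 4 is an existence result. All results concern the full-state error, a complete dictionary, and the energy noise bound of [1]. Further information about the noise can shrink $\mathcal P$ and lower the optimum.

## V. Case Study: Inverter Chain

The first benchmark of [1] is

$$\dot x_1=-x_1+u,\qquad\dot x_i=-x_i+\mathrm g(x_{i-1})\quad(2\le i\le20),$$

with $\mathrm g(s)=0.25\tanh(35s)$. For the operating range $x_1\in[-1,2]$, a first-order ROM is certified there with error $2.5084$.

**Proposition 1 (Linear ROMs of the Chain).** Consider a linear ROM of any order, with convex constraint sets, that has rest points with first coordinates $-1$ and $2$. Its closeness exceeds $0.57$ under every interface, even if the model is known exactly.

*Proof.* The rest set is convex, so it contains a segment $c(s)$, $s\in[-1,2]$, with $c_1(s)=s$. Let $b=18^{-1/2}\sum_{i=3}^{20}\mathrm e_i$. The function $l(s)=b^\top c(s)$ is affine.

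Suppose that the closeness is at most $0.57$. While the ROM rests at $c(0.58)$, one has $x_1\ge0.01$. By comparison,

$$\liminf x_2\ge\mathrm g(0.01)>0.084.$$

Inductively, $\liminf x_i\ge\mathrm g(0.084)>0.248$ for $i\ge3$. Hence

$$l(0.58)\ge0.248\sqrt{18}-0.57>0.482.$$

Since $\mathrm g$ is odd, the same argument gives $l(-0.58)<-0.482$. Affine extrapolation then yields $l(2)>2\cdot0.482/0.58>1.66$.

On the other hand, $\limsup x_i\le0.25$ for all $i\ge2$. Thus $l(2)\le0.25\sqrt{18}+0.57<1.64$, a contradiction. ∎

Such ROMs can therefore improve the reported guarantee only by a factor smaller than $4.5$.

Here, in contrast to Theorem 2, a nonlinear output map helps. Following [4, Remark 5], use the exact model to set

$$\dot{\hat x}=\gamma\hat u,\qquad \hat y=[\hat x;\mathrm g(\hat x);\mathrm g(\mathrm g(\hat x));\dots],\qquad u=\hat x,$$

with $|\hat u|\le1$. The error obeys a stable Lipschitz cascade driven by $\dot{\hat y}$. The closeness is therefore $O(\gamma)$, although with a very large constant.

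## VI. Conclusion

For linear systems with a common stabilizing gain, the best closeness that noisy data permit for a given task is the spectral quantity (6). A slow linear ROM of the task's dimension approaches it through integral action, while common SFs and the interfaces of [1] can be worse by an arbitrary factor. For nonlinear systems, the same data matrix gives a lower bound that slow ROMs approach under local stabilization and curvature conditions. The optimum at a prescribed speed, and the optimum beyond the curvature radius, are not determined here.
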